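# TIGHTNESS IN QUADRATIC MATRIX PROGRAMMING BY STEREOGRAPHIC PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck proved that a quadratic matrix programming problem of order $r$ with at most $r$ constraints has a tight semidefinite relaxation whenever the relaxation is solvable. He deduced strong duality for such problems when they are feasible and satisfy a definiteness condition. We give a short, self-contained proof of both statements. Tightness follows from one explicit rank-one update of the matrix variable, obtained by projecting stereographically a unit vector orthogonal to at most $r$ given vectors in $\mathbb{R}^{r+1}$. The update rounds any feasible point of the relaxation, provided that the relaxation has a finite optimal value. No homogenization, rank bound, or facial analysis is used.

**Key words.** quadratic matrix programming, semidefinite relaxation, strong duality, stereographic projection

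**AMS subject classifications.** 90C20, 90C22, 90C26, 90C46

## 1. Introduction

We consider the *quadratic matrix programming* (QMP) problem of order $r$,

$$
\text{(QMP)}\qquad
\begin{aligned}
\min\ & f_0(\mathbf X)\\
\text{s.t. } & f_i(\mathbf X)\le \alpha_i,\quad i\in\mathcal I,\\
& f_j(\mathbf X)=\alpha_j,\quad j\in\mathcal E,\\
& \mathbf X\in\mathbb R^{n\times r},
\end{aligned}
$$

where $\mathcal I$ and $\mathcal E$ partition $\{1,\dots,m\}$ and each $f_i$ is a *quadratic matrix* (QM) function:

$$
f_i(\mathbf X)=\operatorname{Tr}(\mathbf X^T\mathbf A_i\mathbf X)+2\operatorname{Tr}(\mathbf B_i^T\mathbf X)+c_i,\qquad i=0,\dots,m.
$$

Here $\mathbf A_i$ is a symmetric, possibly indefinite, $n\times n$ matrix, $\mathbf B_i\in\mathbb R^{n\times r}$, and $c_i,\alpha_i\in\mathbb R$.

This class was introduced by Beck [2], whose main theorem concerns the case $m\le r$. If the semidefinite relaxation (SDR) of the problem is solvable, then (QMP) is solvable and has the same value [2, Theorem 3.5]. For feasible problems satisfying the definiteness condition (6) below, strong duality follows [2, Corollary 3.6]. Related results and applications appear in [3, 4].

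We know of two earlier routes to the theorem. Beck homogenizes the problem by means of an auxiliary orthogonal matrix, which adds $\binom{r+1}{2}$ constraints. He then applies the theorem of Barvinok and Pataki [1, 8, 9] on low-rank solutions of semidefinite programs, factors the resulting solution, and undoes the homogenization. Wang and Kılınç-Karzan [10, section 4.2], [12, section 4.1], sharpening [11], show under (6) that the SDR even describes the convex hull of the epigraph. They use conic duality, the faces of the polar of a cone of Lagrange multipliers, and the representation of a closed convex set by its extreme points and directions.

Our proof works directly with $\mathbf X$. The SDR differs from (QMP) only in allowing terms $\mathbf v^T\mathbf A_i\mathbf v$ to be added to the values $f_i(\mathbf X)$. We give a formula for a vector $\mathbf w$ such that moving to $\mathbf X+\mathbf v\mathbf w^T$ adds exactly this term to every constraint, and at most this term to the objective. Using the formula once for each $\mathbf v$ proves tightness.

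The closest earlier argument is that of [12, section 4.1]. It already uses directions $\mathbf v\mathbf w^T$ and a count of at most $m$ equations in $r+1$ unknowns, in order to show that a point is not extreme. An underdetermined linear system also drives the rank reduction of [9]. For $r=1$, our step resembles the correction along an eigenvector in the hard case of the trust region problem [7]. What we add is the closed-form step of Lemma 3.1. Because it absorbs a whole rank-one term at once, there is no semidefinite constraint to maintain along the way, no face to identify, and no need to start from an optimal point.

Section 2 recalls the SDR and its dual. Section 3.1 contains the entire proof of tightness. Section 3.2 deduces strong duality by a standard separation argument. In section 4 we recover the results of [2] on the vectorized relaxation.

**Notation.** We write $\mathcal S^n$ for the symmetric $n\times n$ matrices and $\mathcal S^n_+$ for the positive semidefinite ones. The trailing $r\times r$ block of $\mathbf U$ is $[\mathbf U]_r$. A semicolon stacks blocks vertically, $\operatorname{vec}$ stacks the columns of a matrix, and $\otimes$ is the Kronecker product. The infimum or supremum of a problem (P) is $\operatorname{val}(\mathrm P)$, and (P) is *solvable* if this value is finite and attained. Sums without limits run over $i=1,\dots,m$.

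## 2. The semidefinite relaxation and its dual

For a QM function $f$ with coefficients $(\mathbf A,\mathbf B,c)$, let

$$
\mathbf M(f)=\begin{pmatrix}\mathbf A&\mathbf B\\ \mathbf B^T&\frac cr\mathbf I_r\end{pmatrix},
$$

and let $\mathcal U=\{\mathbf U\in\mathcal S^{n+r}_+:[\mathbf U]_r=\mathbf I_r\}$. The relaxation and the dual defined in [2] are

$$
\text{(SDRM)}\qquad
\begin{aligned}
\min\ & \operatorname{Tr}(\mathbf M(f_0)\mathbf U)\\
\text{s.t. } & \operatorname{Tr}(\mathbf M(f_i)\mathbf U)\le\alpha_i,\quad i\in\mathcal I,\\
& \operatorname{Tr}(\mathbf M(f_j)\mathbf U)=\alpha_j,\quad j\in\mathcal E,\\
& \mathbf U\in\mathcal U,
\end{aligned}
$$

and

$$
\text{(DM)}\qquad
\begin{aligned}
\max\ & -\sum\lambda_i\alpha_i-\operatorname{Tr}(\boldsymbol\Phi)\\
\text{s.t. } & \mathbf M\Big(f_0+\sum\lambda_if_i\Big)+\begin{pmatrix}\mathbf 0&\mathbf 0\\ \mathbf 0&\boldsymbol\Phi\end{pmatrix}\succeq\mathbf 0,\\
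& \boldsymbol\Phi\in\mathcal S^r,\quad \lambda_i\ge0,\ i\in\mathcal I.
\end{aligned}
$$

By the Schur complement, $\mathcal U$ consists exactly of the matrices

$$
\mathbf U=\begin{pmatrix}\mathbf X\mathbf X^T+\mathbf S&\mathbf X\\ \mathbf X^T&\mathbf I_r\end{pmatrix},\qquad \mathbf X\in\mathbb R^{n\times r},\quad \mathbf S\in\mathcal S^n_+.
$$

We identify $\mathbf U$ with the pair $(\mathbf X,\mathbf S)$. Then

$$
\operatorname{Tr}(\mathbf M(f_i)\mathbf U)=f_i(\mathbf X)+\operatorname{Tr}(\mathbf A_i\mathbf S). \tag{1}
$$

Thus (QMP) is (SDRM) restricted to $\mathbf S=\mathbf 0$. In particular, $\operatorname{val}(\mathrm{SDRM})\le\operatorname{val}(\mathrm{QMP})$.

## 3. Tightness and strong duality

### 3.1. Tightness of the SDR

The following lemma absorbs one rank-one term of $\mathbf S$ into $\mathbf X$.

**Lemma 3.1.** *Let $m\le r$, $\mathbf X\in\mathbb R^{n\times r}$, and $\mathbf v\in\mathbb R^n$, and set $a_i=\mathbf v^T\mathbf A_i\mathbf v$. Suppose that*

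$$
a_1=\dots=a_m=0\quad\Longrightarrow\quad a_0\ge0. \tag{2}
$$

*Then there exists $\mathbf w\in\mathbb R^r$ such that*

$$
f_0(\mathbf X+\mathbf v\mathbf w^T)\le f_0(\mathbf X)+a_0,\qquad
f_i(\mathbf X+\mathbf v\mathbf w^T)=f_i(\mathbf X)+a_i,\quad i=1,\dots,m.
$$

*Proof.* Let $\mathbf g_i=(\mathbf A_i\mathbf X+\mathbf B_i)^T\mathbf v\in\mathbb R^r$, so that

$$
f_i(\mathbf X+\mathbf v\mathbf w^T)=f_i(\mathbf X)+2\mathbf g_i^T\mathbf w+a_i\|\mathbf w\|^2. \tag{3}
$$

Since $m<r+1$, some unit vector $(\mathbf u;\beta)\in\mathbb R^{r+1}$ is orthogonal to $(\mathbf g_i;a_i)$ for $i=1,\dots,m$. After changing its sign if necessary, we have

$$
\mathbf g_0^T\mathbf u+a_0\beta\le0,\qquad \mathbf g_i^T\mathbf u+a_i\beta=0,\quad i=1,\dots,m. \tag{4}
$$

If $\beta=1$, then $\mathbf u=\mathbf 0$ and $a_1=\dots=a_m=0$, so $\mathbf w=\mathbf 0$ works by (2). Otherwise take the stereographic projection

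$$
\mathbf w=\frac{\mathbf u}{1-\beta},\qquad\text{for which}\qquad \|\mathbf w\|^2=\frac{1-\beta^2}{(1-\beta)^2}=1+\frac{2\beta}{1-\beta}.
$$

Substituting into (3) gives

$$
f_i(\mathbf X+\mathbf v\mathbf w^T)=f_i(\mathbf X)+a_i+\frac{2}{1-\beta}\,(\mathbf g_i^T\mathbf u+a_i\beta),\qquad i=0,\dots,m, \tag{5}
$$

and the claim follows from (4). $\square$

The next theorem contains [2, Theorem 3.5], which is the case where (SDRM) is solvable.

**Theorem 3.2** (tightness). *Suppose that $m\le r$ and that $\operatorname{val}(\mathrm{SDRM})$ is finite. Then for every feasible point $\mathbf U$ of* (SDRM) *there is a feasible point $\widehat{\mathbf X}$ of* (QMP) *with $f_0(\widehat{\mathbf X})\le\operatorname{Tr}(\mathbf M(f_0)\mathbf U)$. Consequently $\operatorname{val}(\mathrm{QMP})=\operatorname{val}(\mathrm{SDRM})$, and if* (SDRM) *is solvable, then so is* (QMP).

*Proof.* Let $\mathbf U=(\mathbf X,\mathbf S)$ be feasible. Every $\mathbf v\in\mathbb R^n$ satisfies (2). Otherwise, by (1), the points $(\mathbf X,\mathbf S+t\mathbf v\mathbf v^T)$, $t\ge0$, would be feasible with objective values tending to $-\infty$.

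Write $\mathbf S=\sum_{k=1}^n\mathbf v_k\mathbf v_k^T$. Starting from $\mathbf X$, apply Lemma 3.1 with $\mathbf v_1,\dots,\mathbf v_n$ in turn, each time at the matrix just obtained. Since $\sum_{k=1}^n\mathbf v_k^T\mathbf A_i\mathbf v_k=\operatorname{Tr}(\mathbf A_i\mathbf S)$, the final matrix $\widehat{\mathbf X}$ satisfies

$$
f_0(\widehat{\mathbf X})\le f_0(\mathbf X)+\operatorname{Tr}(\mathbf A_0\mathbf S),\qquad
f_i(\widehat{\mathbf X})=f_i(\mathbf X)+\operatorname{Tr}(\mathbf A_i\mathbf S),\quad i=1,\dots,m.
$$

By (1), $\widehat{\mathbf X}$ is the required point. The remaining assertions follow because $\operatorname{val}(\mathrm{SDRM})\le\operatorname{val}(\mathrm{QMP})$. $\square$

*Remark* 3.1. Neither hypothesis can be dropped. Take $n=1$ and $\mathbf X=(x_1,\dots,x_r)$, and minimize $-\|\mathbf X\|^2$ subject to the $r$ constraints $x_1=\dots=x_r=0$. The value is $0$, whereas the SDR has value $-\infty$. With the additional constraint $\|\mathbf X\|^2\le1$ we have $m=r+1$, and the two values are $0$ and $-1$. See [11, section 4.3] for earlier sharpness examples.

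*Remark* 3.2. Under the hypotheses of Theorem 3.2, the same formula gives the convex hull result of [10, 12]. If $|\beta|=1$, use $\mathbf w=\mathbf 0$. If $|\beta|<1$, project both vectors $\pm(\mathbf u;\beta)$ and give the projections $\mathbf u/(1-\beta)$ and $-\mathbf u/(1+\beta)$ the weights $(1-\beta)/2$ and $(1+\beta)/2$. Both choices produce the required constraint values, while $\mathbf w$ and the last term of (5) average to zero. Repeating this at every step expresses $\mathbf X$ as a convex combination of feasible points of (QMP) whose average objective value is at most $\operatorname{Tr}(\mathbf M(f_0)\mathbf U)$.

### 3.2. Strong duality

The definiteness condition of [2] is

$$
\mathbf A_0+\sum\gamma_i\mathbf A_i\succ\mathbf 0\quad\text{for some }\boldsymbol\gamma\in\mathbb R^m\text{ with }\gamma_i\ge0,\ i\in\mathcal I. \tag{6}
$$

It remains to compare the two convex problems (SDRM) and (DM), a step in which the number of constraints plays no role. In [2] this is done by the conic duality theorem [5]. To keep the paper self-contained, we write out the classical separation argument.

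**Lemma 3.3.** *If* (6) *holds and* (SDRM) *is feasible, then* (SDRM) *is solvable and $\operatorname{val}(\mathrm{SDRM})=\operatorname{val}(\mathrm{DM})$.*

*Proof.* Let $C$ be the convex set of all $\mathbf y=(y_0;\dots;y_m)$ for which some $\mathbf U=(\mathbf X,\mathbf S)\in\mathcal U$ satisfies

$$
\operatorname{Tr}(\mathbf M(f_i)\mathbf U)\le y_i,\quad i\in\{0\}\cup\mathcal I,\qquad
\operatorname{Tr}(\mathbf M(f_j)\mathbf U)=y_j,\quad j\in\mathcal E.
$$

Let $h=f_0+\sum\gamma_if_i$, and let $\varepsilon>0$ be the least eigenvalue of the matrix in (6). By (1), any such $\mathbf U$ satisfies

$$
h(\mathbf X)+\varepsilon\operatorname{Tr}(\mathbf S)\le y_0+\sum\gamma_iy_i.
$$

Since $h$ is coercive, $\mathbf U$ stays bounded when $\mathbf y$ does. Passing to convergent subsequences shows that $C$ is closed. The same inequality bounds the nonempty closed set $\{t:(t;\boldsymbol\alpha)\in C\}$ from below, so this set has a least element $p$. Hence (SDRM) is solvable with value $p$.

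Fix $t<p$. Strictly separating $(t;\boldsymbol\alpha)$ from $C$ gives $\lambda_0,\dots,\lambda_m$ such that

$$
\lambda_0y_0+\sum\lambda_iy_i>\lambda_0t+\sum\lambda_i\alpha_i\quad\text{for all }\mathbf y\in C.
$$

Taking $\mathbf y=(p;\boldsymbol\alpha)$ gives $\lambda_0>0$, so we may assume $\lambda_0=1$. Letting $y_i\to\infty$ gives $\lambda_i\ge0$ for $i\in\mathcal I$. Taking $y_i=f_i(\mathbf X)$ for all $i$ shows that the QM function $\ell=f_0+\sum\lambda_if_i$ exceeds $t+\sum\lambda_i\alpha_i$ everywhere.

Let $(\mathbf A,\mathbf B,c)$ be the coefficients of $\ell$. A quadratic function that is bounded below is convex and has a stationary point. Thus $\mathbf A\succeq\mathbf 0$ and $\mathbf B=-\mathbf A\mathbf Y$ for some $\mathbf Y\in\mathbb R^{n\times r}$. Set $\boldsymbol\Phi=\mathbf Y^T\mathbf A\mathbf Y-\frac cr\mathbf I_r$. The matrix in (DM) then equals

$$
\begin{pmatrix}\mathbf I_n&-\mathbf Y\end{pmatrix}^T\mathbf A\begin{pmatrix}\mathbf I_n&-\mathbf Y\end{pmatrix}\succeq\mathbf 0,
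$$

and $-\operatorname{Tr}(\boldsymbol\Phi)=\ell(\mathbf Y)>t+\sum\lambda_i\alpha_i$. Therefore $\operatorname{val}(\mathrm{DM})>t$ for every $t<p$.

Conversely, let $(\boldsymbol\lambda,\boldsymbol\Phi)$ be any feasible point of (DM). The trace inner product of its constraint matrix with an optimal $\mathbf U$ is nonnegative and is at most $p+\sum\lambda_i\alpha_i+\operatorname{Tr}(\boldsymbol\Phi)$. Hence $\operatorname{val}(\mathrm{DM})\le p$. $\square$

**Corollary 3.4** (strong duality [2, Corollary 3.6]). *Suppose that $m\le r$, that* (6) *holds, and that* (QMP) *is feasible. Then* (QMP) *and* (SDRM) *are solvable, and*

$$
\operatorname{val}(\mathrm{QMP})=\operatorname{val}(\mathrm{SDRM})=\operatorname{val}(\mathrm{DM}).
$$

*Proof.* Since (QMP) is feasible, so is (SDRM). Apply Lemma 3.3 and then Theorem 3.2. $\square$

## 4. The vectorized relaxation and its dual

A QM function $f$ is also an ordinary quadratic function of $\mathbf x=\operatorname{vec}(\mathbf X)$, with matrix

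$$
\mathbf M^V(f)=\begin{pmatrix}\mathbf I_r\otimes\mathbf A&\operatorname{vec}(\mathbf B)\\ \operatorname{vec}(\mathbf B)^T&c\end{pmatrix}.
$$

The vectorized relaxation (SDRV) is obtained from (SDRM) by replacing $\mathbf M$ with $\mathbf M^V$ and $\mathcal U$ with $\{\mathbf Z\in\mathcal S_+^{nr+1}:[\mathbf Z]_1=1\}$. Its dual is

$$
\text{(DV)}\qquad \max_{\boldsymbol\lambda,t}\Big\{-\sum\lambda_i\alpha_i-t\ :\ \mathbf M^V\Big(f_0+\sum\lambda_if_i+t\Big)\succeq\mathbf 0,\ \ \lambda_i\ge0,\ i\in\mathcal I\Big\}.
$$

The two relaxations are compared in [2] and further in [6]. Identity (1) makes the comparison short. The reduction of the slack matrix to the form $\frac1r\mathbf I_r\otimes\mathbf S$ used below also appears in [12].

**Theorem 4.1** ([2, Theorem 4.3 and Corollary 4.4]). *Suppose that* (6) *holds and that* (QMP) *is feasible. Then* (SDRM) *and* (SDRV) *are solvable, and*

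$$
\operatorname{val}(\mathrm{DM})=\operatorname{val}(\mathrm{DV})=\operatorname{val}(\mathrm{SDRV})=\operatorname{val}(\mathrm{SDRM}).
$$

*If $(\boldsymbol\lambda,\boldsymbol\Phi)$ is optimal for* (DM), *then $(\boldsymbol\lambda,\operatorname{Tr}(\boldsymbol\Phi))$ is optimal for* (DV). *When $m\le r$, problem* (QMP) *is solvable and has the same value as these four problems.*

*Proof.* The matrices $\mathbf Z\succeq\mathbf 0$ with $[\mathbf Z]_1=1$ are those of the form

$$
\mathbf Z=\begin{pmatrix}\mathbf x\mathbf x^T+\mathbf T&\mathbf x\\ \mathbf x^T&1\end{pmatrix},\qquad \mathbf x=\operatorname{vec}(\mathbf X),\quad \mathbf T\in\mathcal S_+^{nr}.
$$

For such a matrix, $\operatorname{Tr}(\mathbf M^V(f_i)\mathbf Z)=f_i(\mathbf X)+\operatorname{Tr}(\mathbf A_i\mathbf S)$, where $\mathbf S\succeq\mathbf 0$ is the sum of the $r$ diagonal $n\times n$ blocks of $\mathbf T$. Every $\mathbf S\succeq\mathbf 0$ arises in this way, from $\mathbf T=\frac1r\mathbf I_r\otimes\mathbf S$. By (1), the two relaxations have the same value, and one is solvable exactly when the other is.

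Now let $(\boldsymbol\lambda,\boldsymbol\Phi)$ be feasible for (DM), with constraint matrix $\mathbf G\succeq\mathbf 0$. Let $\mathbf H$ be the constraint matrix of (DV) at $(\boldsymbol\lambda,\operatorname{Tr}(\boldsymbol\Phi))$. For all $\mathbf X\in\mathbb R^{n\times r}$ and $s\in\mathbb R$,

$$
(\mathbf x;s)^T\mathbf H\,(\mathbf x;s)=\operatorname{Tr}\big((\mathbf X;s\mathbf I_r)^T\mathbf G\,(\mathbf X;s\mathbf I_r)\big)\ge0.
$$

So $(\boldsymbol\lambda,\operatorname{Tr}(\boldsymbol\Phi))$ is feasible for (DV) with the same objective value. Together with weak duality, this gives

$$
\operatorname{val}(\mathrm{DM})\le\operatorname{val}(\mathrm{DV})\le\operatorname{val}(\mathrm{SDRV})=\operatorname{val}(\mathrm{SDRM}).
$$

By Lemma 3.3, equality holds throughout and the relaxations are solvable. In particular, optimal points of (DM) map to optimal points of (DV). The last assertion follows from Corollary 3.4. $\square$
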